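# Smooth Attribute Selection in Data Streams: Algorithms, Trade-offs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal decision bireducts describe a data stream by subsets of attributes that determine decisions within intervals of objects. We ask how slowly such a subset can change if it has to remain small. Given a consistent first-in-first-out buffer of at most $W$ objects, the task is to maintain a subset, not necessarily irreducible, that discerns all buffered objects with different decisions. We give a deterministic polynomial-time algorithm that stays within a factor $O(\log^3 W)$ of the shortest reduct and changes an amortized $O(\log^4 W)$ attributes per update, regardless of the number of attributes. For a fixed factor $\alpha\ge 64$, with neither the running time nor the number of attributes restricted, the best amortized number of changes achievable deterministically is $W^{\Theta(1/\sqrt{\alpha})}$. In the same setting, randomized algorithms need $W^{\Omega(1/\alpha)}$ changes.

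**Keywords:** Temporal Bireducts, Data Streams, Online Algorithms, Recourse.

## 1 Introduction

Decision reducts are the basic feature selection tool of rough set theory [1]. Many procedures update a reduct when new objects arrive, usually with the aim of saving computation [2]. Updating has another cost as well. Whenever the selected attributes change, the rules and classifiers built on them have to be revised.

Decision bireducts pair a subset of attributes with the objects for which it determines decisions [3,4]. Stawicki and Ślęzak [5] adapted them to streams by taking intervals of objects. They sought small attribute subsets that remain stable over time, and suggested that reusing one permutation of attributes should make consecutive subsets evolve smoothly. No bound on the number of changes was given.

This paper shows how much smoothness can be guaranteed. We work throughout with consistent buffers from which objects leave in their order of arrival, and we require the subsets to be small rather than irreducible. In Section 2, we define the problem and relate it to dynamic set cover. In Section 3, we study greedy repairs. In Section 4, we give two deterministic algorithms. The first needs shortest reducts as a subroutine and achieves a constant ratio $\alpha\ge64$ with $W^{O(1/\sqrt\alpha)}$ amortized changes. The second runs in polynomial time, with both the ratio and the amortized number of changes polylogarithmic. In Section 5, we prove that the order $1/\sqrt\alpha$ of the exponent is optimal for deterministic algorithms when the number of attributes is unrestricted. Section 6 concludes the paper.

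## 2 Basics of Reduct Maintenance

Let $\mathbb A=(U,A\cup\{d\})$ be a decision system whose objects are numbered in their order of arrival. An attribute $a$ discerns objects $i,j$ if $a(i)\ne a(j)$. We write $B\Rrightarrow_X d$ if every pair $i,j\in X$ with $d(i)\neq d(j)$ is discerned by some $a\in B$. A temporal bireduct [5] is a pair $(B,X)$ with this property, where $X$ is an interval, $B$ cannot be reduced and $X$ cannot be prolonged. The extraction procedure in [5] appends objects to a buffer and drops the oldest ones whenever consistency is lost. We adopt this model.

**Definition 1.** *A stream of width $W\geq2$ is a sequence of buffers $X_0=\emptyset,X_1,X_2,\ldots$ such that $|X_\tau|\le W$ and $A\Rrightarrow_{X_\tau}d$. Each $X_\tau$ arises from $X_{\tau-1}$ by one update, which either appends the next object or deletes the oldest one.*

Let $\mathrm{opt}(X)$ be the least size of a nonempty $B$ with $B\Rrightarrow_X d$. Its fractional version $\mathrm{opt}^*(X)$ is the minimum of $\max(1,\sum_a y_a)$ over all $y\ge0$ satisfying

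$$\sum_{a:\,a(i)\ne a(j)}y_a\ge1\qquad\text{for all } i,j\in X \text{ with } d(i)\ne d(j).\tag{1}$$

Clearly $1\le \mathrm{opt}^*\le\mathrm{opt}$. For $|X|\le W$, the greedy set cover algorithm finds $B\Rrightarrow_X d$ of size $O(\mathrm{opt}^*(X)\log W)$ [6].

**Definition 2.** *An online algorithm knows $W$ and, having seen $X_0,\ldots,X_\tau$, outputs $B_\tau$ with $B_\tau\Rrightarrow_{X_\tau}d$, where $B_0=\emptyset$. It has ratio $\alpha$ if always $|B_\tau|\le\alpha\,\mathrm{opt}(X_\tau)$. It has recourse $R$ if*

$$\sum_{\tau\le T}|B_\tau\,\triangle\, B_{\tau-1}|\le RT\qquad\text{for every stream and every } T\ge W.$$

*For a randomized algorithm, the last inequality is required in expectation for each fixed stream.*

As an example, take $W-1$ unit vectors with decision $0$, followed by the zero vector with decision $1$. The last object raises $\mathrm{opt}$ from $1$ to $W-1$, so changes have to be amortized. The order of deletions matters too. If that object could be repeatedly deleted and inserted, every update would force at least $W-1-\alpha$ changes.

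Our task is an instance of dynamic set cover, with pairs of objects as elements. For that problem, a logarithmic ratio is attainable with $O(1)$ amortized changes per element [7], and recently with $O(1)$ worst-case changes [8]. However, one object brings up to $W-1$ pairs. These results therefore give recourse $O(W)$, which is also the cost of recomputing a reduct from scratch.

Closer to our aims is the randomized algorithm of [9]. It has a logarithmic expected ratio, and its recourse is competitive with that of the best schedule that knows the future. Its competitive factor grows with the logarithm of the number of sets containing an element, which here is up to $\log|A|$. We seek deterministic bounds that do not depend on $|A|$ and that cover constant ratios as well.

We start with a consequence of the order of deletions. It uses the argument behind Bondy's theorem [10]: any $m$ objects can be partitioned as finely as by $A$ using fewer than $m$ attributes, since each useful attribute creates a new class. In particular, $\mathrm{opt}(X_\tau)\le W$.

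**Proposition 1.** *Let $\sigma\in\{\mathrm{opt},\mathrm{opt}^*\}$ and $\tau_1<\tau<\tau_2$. Then $\sigma(X_\tau)\le\sigma(X_{\tau_1})+\sigma(X_{\tau_2})+\tau_2-\tau_1$.*

*Proof.* Take $i<j$ in $X_\tau$. If $j\in X_{\tau_1}$, then both objects are in $X_{\tau_1}$. If $i\in X_{\tau_2}$, then both are in $X_{\tau_2}$. Otherwise, both are among the at most $\tau_2-\tau_1$ objects appended or deleted between these times. Hence it suffices to combine solutions for $X_{\tau_1}$ and $X_{\tau_2}$ with attributes partitioning those objects. □

If the future is known and $\mathrm{opt}\le k$ throughout, this construction applied every $k$ updates gives subsets of size at most $3k$ with constant recourse. Under such a fixed budget, the difficulty lies in not knowing the future.

## 3 Greedy Repairs

We first reduce the task to one with a known budget. Fix $\sigma\in\{\mathrm{opt},\mathrm{opt}^*\}$ and divide time into *epochs* of $W$ updates. Given $k$, call a time $\tau$ *active* if $\sigma(X_\tau)\le k$. A *$k$-procedure* starts afresh in each epoch and has to output $B\Rrightarrow_{X_\tau}d$ only at active times. It suffices to count added attributes, including those in the first output of an epoch, because every removal follows an addition.

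**Proposition 2.** *Suppose that for each power of two $k\le8W$ there is a $k$-procedure with outputs of size at most $\beta k$ and at most $RW$ additions per epoch. Then there is an algorithm with ratio $32\beta$ and recourse $O((R+\beta)\log W)$.*

*Proof.* Run all the procedures. Follow the current one as long as $k/32<\sigma(X_\tau)\le k$. At the beginning, and whenever this fails, switch to the $k$ satisfying $k/8<\sigma(X_\tau)\le k/4$. This gives the stated ratio. Apart from switches, there are $O(RT\log W)$ additions up to time $T\ge W$.

Let $\tau_1<\tau_2<\tau_3$ be consecutive switches to the same $k$. Let $e_1\in(\tau_1,\tau_2)$ and $e_2\in(\tau_2,\tau_3)$ be the times when $k$ is abandoned. If $\sigma(X_{e_i})>k$ for some $i$, Proposition 1 gives $\tau_{i+1}-\tau_i>k/2$. Otherwise both values are at most $k/32$, and Proposition 1 applied to $e_1<\tau_2<e_2$ gives $e_2-e_1>k/16$.

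Thus there are at most $2+32T/k$ switches to $k$. Each adds at most $\beta k$ attributes, which amounts to $O(\beta T)$ additions for each of the $O(\log W)$ values of $k$. □

Both of our procedures treat a new object $x$ in the same way. Let $B$ be the current subset. Let $Y$ consist of the older objects in the buffer that agree with $x$ on $B$ but have a different decision. To *repair* $x$, repeat the following until $Y$ is empty:

1. Add to $B$ an attribute discerning $x$ from the most objects of $Y$. We call it a *patch*.
2. Divide a charge of $1$ equally among those objects and remove them from $Y$.

Let $c_x(s)\le1$ be the charge received by $s$. The charges sum to the number of patches. For instance, in the weather data of [5], the subset {Outlook, Wind} determines decisions for objects $1,\ldots,8$. Object $9$ conflicts with objects $1$ and $8$. Adding Humidity repairs it, with $c_9(1)=c_9(8)=1/2$.

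From now on we fix an epoch. Let $\Omega$ be the union of its buffers, so that $|\Omega|\le2W$. Let $[s]_K$ be the class of objects in $\Omega$ that agree with $s$ on $K\subseteq A$, and put $\eta=1+\ln W$.

Part (a) below is the classical charging bound for greedy covers [11]. Part (b) says that after an expensive repair, any subset discerning $x$ from the charged objects must split them into many small classes.

**Proposition 3.** *Consider a repair of $x$ that starts from $B$.*

*(a) For each $a\in A$, the objects with $a(s)\ne a(x)$ receive a total charge of at most $\eta$.*

*(b) Let $K\subseteq B$, $K'\supseteq K$ and $r>1$. Let $Z$ be a set of charged objects, each discerned from $x$ by $K'$. Then the objects $s\in Z$ with $|[s]_{K'}|>|[s]_K|/r$ receive a total charge of at most $r\eta$.*

*Proof.* (a) List the charged objects discerned by $a$ in their order of removal. When the $j$-th from the end is removed, $a$ discerns $x$ from at least $j$ objects of $Y$. Its charge is therefore at most $1/j$.

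(b) All charged objects lie in $[x]_K$, which contains fewer than $r$ classes of $K'$ of the indicated size. If such a class meets $Z$, a single attribute of $K'$ discerns all of it from $x$. Apply (a) to these attributes. □

Repairs are organized into *rounds* $\rho=0,1,\ldots$, controlled by a parameter $m$:

1. Round $0$ starts at the first active time of the epoch.
2. When round $\rho$ starts, compute a subset $G_\rho$ determining decisions in the current buffer. Reset $B$ to a *base* containing $G_\rho$.
3. At each later active time, repair in order the buffered objects that arrived after the previous active time. If the round has now produced at least $m$ patches, start the next round immediately.

The output at an active time is the resulting $B$. It determines decisions in the buffer and consists of a base and fewer than $m$ patches. An epoch has at most $W$ repairs. If $C$ denotes their total charge, it has at most $\min(W,\,1+C/m)$ rounds.

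Given $r>1$, call a positive charge $c_x(s)$ *regular* if the repair of $x$ shrinks $[s]_B$ by a factor of at least $r$. Proposition 3(b), together with the fact that $B$ only grows within a round, yields the following.

**Proposition 4.** *The irregular charges of one repair sum to at most $r\eta$. An object receives at most $\log_r(2W)$ regular charges in one round.*

## 4 Smooth Maintenance Algorithms

It remains to choose bases that prevent an object from being charged in too many rounds. Our first choice is a small ensemble of previously saved reducts. They are selected by the digits of the round number, as in the dynamization method of Bentley and Saxe [12].

**Theorem 1.** *For every fixed integer $L\ge1$ there is a deterministic algorithm, using shortest reducts as a subroutine, with ratio $32(L+1)$ and recourse $O(W^{1/\sqrt L+1/L}\log^2W)$.*

*Proof.* Take $\sigma=\mathrm{opt}$ and $m=k$, and let $G_\rho$ be a shortest reduct, so that $|G_\rho|\le k$. Put

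$$D=\lceil W^{1/L}\rceil,\qquad t=\lceil\sqrt L\rceil,\qquad r=(2W)^{1/t}.$$

Write round numbers with $L$ digits in base $D$. Let $\rho^{(i)}$ result from $\rho$ by keeping the first $i$ digits and setting the others to zero. Define

$$K_0(\rho)=\emptyset,\qquad K_i(\rho)=G_{\rho^{(1)}}\cup\dots\cup G_{\rho^{(i)}}.$$

The set $K_i(\rho)$ depends only on the first $i$ digits of $\rho$. The base of round $\rho$ is $K_L(\rho)$, so we may take $\beta=L+1$.

Call $\rho'$ an *$i$-successor* of $\rho$ if it has the same first $i-1$ digits, a larger $i$-th digit, and zeros afterwards. Call a charge $c_x(s)$ in round $\rho$ *good* if it is regular and

$$|[s]_{K_i(\rho')}|\le|[s]_{K_{i-1}(\rho')}|/r\tag{2}$$

holds for every $i$ and every $i$-successor $\rho'$ that starts while $s$ is in the buffer.

Fix $x$, $i$ and $\rho'$. The set $K_{i-1}(\rho')=K_{i-1}(\rho)$ is contained in $B$ when $x$ is repaired. If a charged object $s$ is still in the buffer when $\rho'$ starts, then so is the younger object $x$. Hence $G_{\rho'}\subseteq K_i(\rho')$ discerns them. By Proposition 3(b), the charges violating (2) sum to at most $r\eta$. There are at most $L(D-1)$ successors. Together with Proposition 4, this shows that the charges of one repair that are not good sum to at most $LDr\eta$.

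Now fix $s$, and let $Q$ be the set of rounds in which it receives a good charge. Encode $\rho\in Q$ as follows. Replace its $i$-th digit by a star if that digit is the smallest among the members of $Q$ sharing the first $i-1$ digits with $\rho$. The encoding is injective, since it can be decoded from left to right.

Suppose that position $i$ is not starred. Then $\rho^{(i)}$ is an $i$-successor of some $\rho_0\in Q$. The object $s$ is charged in both $\rho_0$ and $\rho$, so it is in the buffer when $\rho^{(i)}$ starts. By (2),

$$|[s]_{K_i(\rho)}|\le|[s]_{K_{i-1}(\rho)}|/r.$$

Since $|\Omega|\le r^t$, this can happen at no more than $t$ positions. Therefore $|Q|\le2^LD^t$. By Proposition 4, each round gives $s$ at most $t$ good charges. Altogether,

$$C\le 2W\cdot t\,2^LD^t+W\cdot LDr\eta=O\big(W^{1+1/\sqrt L+1/L}\log W\big).$$

An epoch has at most $C+Lk(1+C/k)=O(C+W)$ additions. Proposition 2 completes the proof. □

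The bound on $C$ does not use the minimality of $G_\rho$. Any reduct heuristic can supply these subsets, with the size of the ensemble depending on its outputs.

Our second choice of bases adds attributes that may be unnecessary for the current decisions but that split recently charged objects. We call them *hedges*. They are selected by an entropy argument, related to the greedy method for test sets in [13].

**Theorem 2.** *There is a deterministic algorithm with ratio $O(\log^3W)$ and recourse $O(\log^4W)$. It stores $O(W)$ objects, and its time per update is polynomial in $W$ and $|A|$.*

*Proof.* Take $\sigma=\mathrm{opt}^*$, $\ell=\lceil\log_2W\rceil$, $\delta=1/(\ell+1)$ and $m=k\ell^2$. Compute $G_\rho$ greedily, so that $|G_\rho|=O(k\ell)$.

For $0\le j\le\ell$, divide the round numbers $0,\ldots,2^\ell-1$ into consecutive *blocks* of length $2^j$. Let $\bar c_\rho(s)$ be the total charge of $s$ in round $\rho$, which is zero for rounds that do not occur. For a block $J$, put

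$$w_J(s)=\max_{\rho\in J}\min(1,\bar c_\rho(s)),\qquad N(J)=\sum_s w_J(s).$$

*Construction of hedges.* Fix a finished block $J$ and a subset $E\subseteq A$. In each class of $E$ and for each attribute, fix a value of the largest $w_J$-weight. An object *deviates* on an attribute if it takes a different value. Start with $E=\emptyset$. While the objects deviating on some attribute have total weight above $\delta N(J)/(3k)$, add that attribute to $E$. The final set is the hedge $E_J$. Only objects of positive weight are needed to compute it.

If $N(J)=0$, the hedge is empty. Otherwise, consider

$$\sum_{s:\,w_J(s)>0}w_J(s)\log_2\frac{N(J)}{w_J([s]_E)}.$$

This is $N(J)$ times an entropy, so it lies between $0$ and $N(J)\log_2(2W)$. Adding an attribute at least halves the class weight of every object deviating on it. Each step thus increases the sum by more than $\delta N(J)/(3k)$, and $|E_J|=O(k\ell^2)$.

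Whenever $J$ and $J'$ are the first and second halves of a block, we include $E_J$ in the bases of all rounds in $J'$. A base consists of $G_\rho$ and at most $\ell$ hedges, so $\beta=O(\ell^3)$. At most one hedge is new in each round. Hence an epoch has $O(m+C)$ additions.

*Overlap of adjacent blocks.* Let $J,J'$ be as above, and suppose that $n'\geq1$ repairs take place in $J'$, the last one at time $\tau$. Let $e'$ count the deletions after the start of $J'$ and up to time $\tau$. We claim that

$$\sum_s\min(w_J(s),w_{J'}(s))\le\delta N(J)+2\eta n'+e'.\tag{3}$$

If there are no repairs in $J'$, this holds trivially with $n'=e'=0$.

Since $\tau$ is active, there is a solution $y$ of (1) for $X_\tau$ with $\sum_a y_a\le k$. Let $F(s)$ be the set of attributes on which $s$ deviates with respect to $E_J$, and write $y(F)=\sum_{a\in F}y_a$.

Objects outside $X_\tau$ contribute at most $e'$ to the left side of (3). By the stopping rule for $E_J$, objects with $y(F(s))\ge1/3$ have total $w_J$-weight at most $3k\cdot\delta N(J)/(3k)=\delta N(J)$. Let $Z$ be the set of remaining objects.

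Consider a repair of $x$ in $J'$ that charges some $s\in Z$. Then $x\in X_\tau$, and $s,x$ lie in the same class of $E_J$. Every attribute discerning them belongs to $F(x)\cup F(s)$, so (1) gives $y(F(x))\ge2/3$. Moreover, all attributes in $F(x)\setminus F(s)$ discern them, and their $y$-weight is at least $y(F(x))/2$. By Proposition 3(a),

$$\frac{y(F(x))}2\sum_{s\in Z}c_x(s)\le\sum_{a\in F(x)}y_a\sum_{s:\,a(s)\ne a(x)}c_x(s)\le\eta\,y(F(x)).$$

Each repair therefore charges $Z$ at most $2\eta$. Hence $w_{J'}(Z)\le2\eta n'$, which proves (3).

*Total charge.* Let $N_j$ be the sum of $N(J)$ over the blocks of length $2^j$. We have $w_{J\cup J'}=w_J+w_{J'}-\min(w_J,w_{J'})$. Summing (3) over disjoint blocks gives

$$N_{j+1}\ge(1-\delta)N_j-3\eta W.$$

Since $N_\ell\le2W$ and $(1-\delta)^\ell\ge1/e$, it follows that $N_0=O(W\ell^2)$. Proposition 4 with $r=2$ now gives

$$C\le N_0\log_2(2W)+2\eta W=O(W\ell^3).$$

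Thus Proposition 2 applies with $R,\beta=O(\ell^3)$. The value $\mathrm{opt}^*$ is computed by linear programming. All other steps take polynomial time and use only objects from the current epoch. □

## 5 Lower Bounds

The exponent in Theorem 1 comes from balancing $D^t$ against $r$. We now show that its order cannot be improved. The idea of using finite geometry to make many objects expensive to discern goes back to Kushilevitz, Linial, Rabinovich and Saks [14], who studied a static problem. We nest such geometries at about $\sqrt\alpha$ time scales, so that protecting any one scale takes about $\sqrt\alpha$ reducts.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $\alpha\geq1$, already for two decision classes and binary attributes, with $|A|$ unrestricted.*

*(a) If $\alpha\le c\log_2W$, every deterministic algorithm with ratio $\alpha$ has recourse at least $W^{c/\sqrt\alpha}$.*

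*(b) If $\alpha^2\le c\log_2W$, every randomized algorithm with ratio $\alpha$ has recourse at least $W^{c/\alpha}$.*

*Neither statement restricts the running time.*

Both parts use one construction, whose notation is independent of Section 4. Take integers $L\ge1$ and $1\le t\le42L$, and a power of two $z\ge2^{17L}$. Put

$$p=z^3,\quad b=z^6,\quad q=z^{11},\quad N=q^{t+1},\quad g=750L.$$

Consider the complete $b$-ary tree of height $L$, with the children of each node numbered $1,\ldots,b$. A node $u$ of height $h\ge1$ has a *group* $S_u$, consisting of $b^{h-1}$ copies of the set of $N$ polynomials of degree at most $t$ over $\mathbb F_q$. Fix $b$ distinct field elements, and let $s(j)$ be the value of $s\in S_u$ at the $j$-th of them. For a uniformly random $s$, any $t+1$ of these values are independent and uniform.

For each $t$-element set $I\subseteq\{1,\ldots,b\}$, the values on $I$ divide every copy into classes of size $q$. Cut these classes into sets of size $p$, called *$I$-segments*. On an $I$-segment, $s(j)$ is constant for $j\in I$ and injective for $j\notin I$. Consequently, a segment determines its $I$, and distinct segments share at most one object.

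A *pack* at $u$ is a family of segments of $S_u$, or a family of singletons in $S_u$, with two properties:

- The sizes of its sets sum to at most $\mu_u=|S_u|/(z^2q)$, which is a multiple of $p$.
- Every segment meets at most $g$ of its sets.

The objects are group members and *blanks*, all with decision $0$, and a *probe* $x_\Sigma$ with decision $1$ for each segment $\Sigma$. There are three kinds of attributes, equal to $0$ unless specified otherwise:

1. *Tags* assign distinct nonzero binary codes of length $q$ to the internal nodes. The members and probes of $u$ carry its code.
2. A *main attribute* $a_{\lambda,v}$ is given by a leaf $\lambda$ and $v\in\mathbb F_q$. Suppose that $\lambda$ is in the subtree of the $j$-th child of $u$. Then $a_{\lambda,v}$ equals $1$ on those $s\in S_u$ with $s(j)=v$, and on the probes of segments consisting entirely of such objects.
3. A *pack attribute* is given by a choice of one pack, possibly empty, at each internal node. It equals $1$ on the objects covered by these packs, and on $x_\Sigma$ if $\Sigma$ belongs to one of them.

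A *pass* of the stream starts with an empty buffer. Traverse the tree in post-order, appending $N/b$ blanks for each leaf and the group $S_u$ for each internal node. The number of appended objects is

$$W_0=(L+1)Nb^{L-1}\le z^{474L}.$$

Next, repeat $W_0$ times: delete the oldest object and append a new one. If the deleted object is a blank of leaf $\lambda$, we speak of a *slot* of $\lambda$, and the new object may be a probe of an ancestor of $\lambda$. All other new objects are blanks. Finally, empty the buffer.

A pass has $4W_0$ updates and $W_0/(L+1)$ slots. Exactly $|S_u|$ slots lie below $u$. During a slot of $\lambda$, the groups of all its ancestors are entirely in the buffer.

Immediately after each probe, appended at a leaf $\lambda$, we will keep the following conditions for every ancestor $u$ of $\lambda$. They refer to the current pass, and $j$ is the number of the child leading to $\lambda$.

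(i) Each member of $S_u$ lies in at most $z^7$ probed segments.

(ii) At most $z|S_u|/b$ probed segments of $S_u$ have $j\in I$.

**Proposition 5.** *(a) Every attribute discerns $x_\Sigma$ from at most $g$ members of $\Sigma$.*

*(b) As long as (i) and (ii) are kept, every buffer is consistent and has $\mathrm{opt}\le6q$.*

*Proof.* (a) A tag discerns no member of $\Sigma$ from $x_\Sigma$, and a main attribute discerns at most one. A pack attribute discerns none if its pack contains $\Sigma$. Otherwise, at most $g$ sets of the pack meet $\Sigma$, each in one object.

(b) The claim is trivial before the first probe. Afterwards, let $\lambda$ be the leaf of the latest probe. Every probed node that is not an ancestor of $\lambda$ precedes $\lambda$ in post-order, so its group has left the buffer. Once we take the tags, it remains to discern members from probes of the same ancestor $u$.

Take the $q$ attributes $a_{\lambda,v}$. Every member has value $1$ on one of them, whereas a probe with $j\notin I$ has value $0$ on all of them. Let $\mathcal K$ be the family of the other probed segments of $S_u$. By (ii), their sizes sum to at most $pz|S_u|/b=q\mu_u$. By (i), every segment meets at most $z^{10}$ of them.

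Color $\mathcal K$ at random with $q$ colors. A given segment meets more than $g$ sets of a given color with probability at most $(z^{10}/q)^{g+1}=z^{-g-1}$. The number of pairs of a segment and a color is at most $b^tW_0q\le z^{737L}$. Hence some coloring avoids all these events.

Cut each color class into pieces of total size $\mu_u$ and at most one smaller piece. This partitions $\mathcal K$ into at most $2q$ packs. The same argument partitions the singletons of $\bigcup\mathcal K$ into at most $2q$ packs.

For $\Sigma\in\mathcal K$, the pack containing $\Sigma$ discerns $x_\Sigma$ from all members outside $\bigcup\mathcal K$. The packs of singletons discern it from all members inside. Packs at different nodes can be combined into one attribute, so $4q$ pack attributes suffice for all ancestors. □

*Proof of Theorem 3(a).* Put $L=\lceil\sqrt\alpha\rceil$ and $t=42L$. Let $z$ be the largest power of two with $z^{500L}\le W$. For sufficiently small $c$ we have $z\ge2^{17L}$. Also $W_0\le W$ and $z\ge W^{1/(1000L)}$.

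When the slots of the $j$-th child of $u$ are about to begin, count the earlier probes of $u$ with $j\in I$. If there are more than $2tL|S_u|/b$, *skip* the child by filling all its slots with blanks. The node $u$ receives at most $|S_u|$ probes, each with $t$ indices, so at most $b/(2L)$ of its children are skipped. The fraction of slots that remain is at least $(1-1/(2L))^L\ge1/2$. Condition (ii) holds because $2tL+1\le z$.

Consider a remaining slot of a leaf $\lambda$, and let $B$ be the output just before the new object is appended. By Proposition 5(b), $|B|\le6L^2q$. Let $B_u$ consist of those $a_{\lambda',v}\in B$ for which $u$ is the lowest common ancestor of $\lambda'$ and $\lambda$. These sets are disjoint for the $L$ ancestors of $\lambda$. Choose $u$ with $|B_u|\le6Lq$.

On $S_u$, each main attribute either vanishes or tests a condition $s(i)=v$. Let $V_i$ be the set of values tested by $B$ at index $i$, and put $\pi_i=|V_i|/q$. The child containing $\lambda$ accounts for at most $q$ distinct conditions, and all others come from $B_u$. Thus $\sum_i\pi_i\le7L$. Let $I$ consist of $t$ indices with the largest $\pi_i$. Then $\pi_i\le1/6$ for $i\notin I$.

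Call $s\in S_u$ *exposed* if $s(i)\notin V_i$ for all $i\notin I$ and all pack attributes in $B$ vanish on $s$. An exposed object agrees on $B$ with the probe of its $I$-segment.

The events $s(i)\in V_i$ are $(t+1)$-wise independent. By the Bonferroni inequalities, the probability of avoiding them for all $i\notin I$ lies between the inclusion–exclusion sums of orders $t$ and $t+1$. The product $\prod_{i\notin I}(1-\pi_i)$ lies between the same two sums, and it is at least $4^{-7L}$. The sums differ by at most

$$\frac{(7L)^{t+1}}{(t+1)!}\le(e/6)^{t+1}\le2^{-42L}.$$

The probability is therefore at least $2^{-14L-1}\ge4/z$. The pack attributes in $B$ cover at most $6L^2q\mu_u\le|S_u|/z$ members. Hence at least $3|S_u|/z$ members are exposed.

At most $p|S_u|/z^7$ members already lie in $z^7$ probed segments. Discard the $I$-segments containing them, which cover at most $p^2|S_u|/z^7=|S_u|/z$ objects. The other $I$-segments contain at least $2|S_u|/z$ exposed members, so one of them contains at least $2p/z=2z^2$. Append its probe. This preserves (i), and by Proposition 5(a) it forces at least $2z^2/g$ additions.

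One pass therefore forces at least

$$\frac{W_0}{2(L+1)}\cdot\frac{2z^2}{g}\ge4W_0z\tag{4}$$

additions in $4W_0$ updates. Repeating passes shows that the recourse is at least $z\ge W^{1/(2000\sqrt\alpha)}$. □

*Proof of Theorem 3(b).* Put $L=\lceil24\alpha\rceil$ and $t=1$, and choose $z$ as before. Again $z\ge2^{17L}$ for sufficiently small $c$. In every slot of a leaf $\lambda$, choose an ancestor $u$ uniformly at random. Append the probe of a uniformly random $\{j\}$-segment of $S_u$, where the $j$-th child leads to $\lambda$. This stream is generated independently of the algorithm.

Condition (i) holds because each member lies in only $b$ segments. Condition (ii) holds because index $j$ is used only below the $j$-th child.

The current output $B$ is independent of the new choices, and $|B|\le6\alpha q$. The attributes in $B_u$ cover an expected fraction at most $6\alpha/L\le1/4$ of $S_u$. The pack attributes cover a fraction at most $6\alpha/z^2\le1/4$. Every other member agrees on $B$ with the probe of its $\{j\}$-segment.

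Each slot thus forces at least $p/(2g)\ge2z^2/g$ additions in expectation, so (4) holds in expectation. Repeat passes until there are at least $W$ updates. By averaging, some fixed stream forces expected recourse at least $z\ge W^{1/(25000\alpha)}$. □

Taking $L=\lfloor\alpha/32\rfloor-1\ge\alpha/96$ in Theorem 1, we obtain the trade-off.

**Corollary 1.** *For fixed $\alpha\ge64$ and sufficiently large $W$, with running time and $|A|$ unrestricted, the least recourse of a deterministic algorithm with ratio $\alpha$ lies between $W^{1/(2000\sqrt\alpha)}$ and $W^{20/\sqrt\alpha}$.*

Theorem 3(a) also shows that the ratio $c\log_2W$ forces deterministic recourse $2^{\Omega(\sqrt{\log W})}$. Hence the ratio in Theorem 2 cannot be lowered to $o(\log W)$, even with unlimited computation.

The above construction has very many pack attributes. Polynomial recourse, with a weaker exponent, is also unavoidable for tables of polynomial size.

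**Proposition 6.** *Fix an integer $\alpha\ge1$. For infinitely many $W$, every deterministic algorithm with ratio $\alpha$ has recourse $\Omega(W^{1/(16\alpha+4)})$ on some stream with at most $W^2$ binary attributes and no deletions.*

*Proof.* Let $t=8\alpha$, let $q$ be large, and let $S$ be a set of $N=q^{t+2}$ objects with decision $0$. Choose random functions $\varphi_1,\ldots,\varphi_N:S\to\{1,\ldots,q\}$. The attributes are the $Nq$ indicators of conditions $\varphi_j=v$. By the Chernoff and union bounds, we can fix the functions so that any $i\le t+1$ distinct attributes are simultaneously $1$ on at most $2N/q^i$ objects.

After $S$, we append $\lfloor(N-1)/t\rfloor$ objects with decision $1$, each having at most $t$ ones. Let $W$ be the total number of objects. For some $j$, all indicators of $\varphi_j$ vanish on these new objects. Thus the buffers are consistent and $\mathrm{opt}\le q$.

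Let $B$ be the current output, so that $|B|\le\alpha q$. At least half of $S$ has at most $4\alpha$ ones on $B$. Hence some class $Y\subseteq S$ of $B$ has size at least $N/(2(\alpha q+1)^{4\alpha})$. Starting with $F=\emptyset$, repeat the following. If an attribute outside $F$ equals $1$ on at least a $q^{-1/2}$ fraction of $Y$, add it to $F$ and keep only those objects in $Y$.

Reaching $|F|=t+1$ would imply $q^{4\alpha+1/2}\le4(\alpha q+1)^{4\alpha}$, which is false for large $q$. So the process stops with $|F|\le t$. Append the object whose ones are exactly $F$. It agrees with $Y$ on $B$, since an attribute constant on $Y$ equals $1$ there if and only if it belongs to $F$. Every attribute discerns the new object from less than a $q^{-1/2}$ fraction of $Y$. Each new object therefore forces at least $\sqrt q$ additions, and $W=\Theta(q^{8\alpha+2})$. □

## 6 Conclusions

We showed that small attribute subsets can follow a consistent first-in-first-out buffer with few amortized changes and without treating any object as an outlier. A polylogarithmic excess in size permits polylogarithmic recourse in polynomial time. A constant excess forces polynomial recourse. For deterministic algorithms with unrestricted running time and number of attributes, ensembles of saved reducts attain the optimal order $1/\sqrt\alpha$ of the exponent.

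Several questions remain open. For randomized algorithms, and for deterministic algorithms on polynomially many attributes, we only locate the exponent between the orders $1/\alpha$ and $1/\sqrt\alpha$. The least deterministic ratio permitting polylogarithmic recourse lies between the orders $\log W$ and $\log^3W$. Finally, both algorithms deliberately retain redundant attributes, and we do not know whether irreducible subsets can be maintained with subpolynomial recourse.
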